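\documentclass[pra,onecolumn]{revtex4}

\usepackage{amssymb,amsmath,amsfonts,latexsym}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\def\a{\mathbf{a}}
\def\b{\mathbf{b}}
\def\s{\mathbf{s}}
\def\A{\mathcal{A}}
\def\E{\mathbb{E}}
\def\Tr{{\rm Tr}}

\begin{document}

\title{The sharp information exponent of low-rank quantum tomography\\ with a fixed, reduced set of Pauli settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Standard tomography of $n$ qubits repeats each of the $3^n$ local Pauli settings. We show that, for states of rank $e^{o(n)}$, almost all settings can be dropped with no loss in the exponent of the worst-case information per copy. On one fixed list of $(3/2)^{n+o(n)}$ settings, the mean squared Hellinger distance between any such state $\rho$ and any other state $\tau$ is at least $(2/3)^{n+o(n)}\|\rho-\tau\|_F^2$. Both exponents are optimal, the second even for the complete experiment. The list certifies every such state with $(3/2)^{n+o(n)}$ copies at constant accuracy, which is optimal for Pauli settings chosen without knowing the target. From $N$ copies of a state of rank $d=e^{o(n)}$, a rank penalized estimator has squared Frobenius error at most $d\,3^{n+o(n)}\log N/N$ with high probability, and a suitable penalty estimates $d$ consistently. A variant of the design has pointwise asymptotic risk of the optimal order $2^n/N$ at every pure state. The guarantees require exact low rank, and the gain is established for large $n$ only.
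\end{abstract}

\maketitle

\section{Introduction}

Experiments on trapped ions and other qubit systems are commonly validated by quantum state tomography. Each qubit is measured along one of three axes, and each of the $3^n$ resulting settings is repeated $m$ times. Such an experiment has two costs: the number of settings and the total number $N$ of copies. The states of interest usually have a small rank $d$, and one would like to use this to reduce both.

For the complete experiment, Alquier, Butucea, Hebiri, Meziani and Morimae \cite{ABHMM} introduced a rank penalized estimator which selects $d$ consistently and has squared Frobenius error of order $dn4^n/N$. Model selection by likelihood was studied in \cite{GKD}, and thresholding in \cite{BGK}. Projected least squares has error of order $dn3^n/N$ \cite{GKKT}. For pure states, Grewal {\it et al.} \cite{GGHSS} reach $2^n/N$ up to logarithmic factors, with a randomized choice of settings.

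It is observed in \cite{ABHMM} that some coordinates of the state are seen by a single setting, so that an arbitrary state requires all $3^n$ of them. For low-rank states, compressed sensing \cite{GLF} needs fewer. Liu's restricted isometry theorem \cite{Liu} gives $O(d2^nn^6)$ Pauli observables, hence as many settings, which work for all states of rank $d$ at once. The corresponding error is of order $d4^n/N$ up to logarithms \cite{FGLE}. To our knowledge, this is the smallest published Pauli design with a stability guarantee for all low-rank states.

That theory keeps one parity bit from each measurement, whereas an experiment records $n$ bits. Experiments \cite{Rio} and simulations \cite{AKG} suggest that the complete records allow far fewer settings at little statistical cost. Acharya, Kypraios and Gu\c t\u a \cite{AKG} reduce this question to a lower bound on the Fisher information, which they leave open. Other results with few settings concern generic pure states \cite{GA}, entangled bases \cite{BDK,COK}, or random bases that succeed for a state fixed in advance \cite{BKF}. Criteria for a set of Pauli observables to determine all pure states from noiseless data are given in \cite{Ma,LSZ}.

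\bigskip

Uniqueness from noiseless data does not say how many copies are needed, because distant states may have nearly the same outcome distributions. We answer the statistical question, at the level of exponents, for all ranks $d=e^{o(n)}$. We construct one list of $(3/2)^{n+o(n)}$ settings on which a copy carries information at least $(2/3)^{n+o(n)}$ about every deviation from every such state. Fewer than $(3/2)^n$ settings cannot always tell rank one from rank two, and no Pauli design has worst-case information above $(2/3)^n$.

We draw three consequences. First, every state of rank $e^{o(n)}$ can be certified with $e^{o(n)}$ repetitions of each entry of the list. For this task the design has the optimal exponent in settings and in copies simultaneously. Second, a rank penalized estimator attains the rate $d3^n/N$ of \cite{GKKT}, up to a factor $e^{o(n)}\log N$, with a fraction $2^{-n+o(n)}$ of the settings. Third, a variant of the design has, at every pure state, the same order of asymptotic risk as the best collective measurement.

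A union bound over states cannot prove the main inequality: even pure states have about $2^n$ parameters, exponentially more than there are settings in the list. We use instead a version of the pinning lemma \cite{Mont,RT} in which the nearly independent block comes from a small family fixed in advance.

\bigskip

Section II fixes the notation. Section III states the information inequality and its converse. Section IV treats linear estimators and certification, the rank penalized estimator, and pure states. Section V discusses the limits of the results, and the proofs are collected in the Appendix.

\section{Basic notation and setup}

A state of $n$ qubits is a positive semidefinite $2^n\times2^n$ matrix of trace one. A setting is a vector $\a\in\{x,y,z\}^n$ and an outcome is a vector $\s\in\{-1,1\}^n$. Let $P^t_s$ project on the eigenvector of the Pauli matrix $\sigma_t$ with eigenvalue $s$. For any matrix $X$ we write
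$$
P^\a_\s=P^{a_1}_{s_1}\otimes\dots\otimes P^{a_n}_{s_n},\qquad X(\a,\s)=\Tr(XP^\a_\s).
$$
Thus $\rho(\a,\cdot)$ is the law of the outcome when $\rho$ is measured in the setting $\a$.

A {\it design} is a finite list $\A$ of settings, in which a setting may occur several times. Its length is $|\A|$, and sums over $\A$ run over its entries. Each entry is measured on $m$ independent copies, with outcomes $\s^{\a,1},\dots,\s^{\a,m}$, so that $N=m|\A|$. We measure the separation of two states by the total squared Hellinger distance
$$
H_\A(\rho,\tau)=\frac12\sum_{\a\in\A}\sum_\s\Big(\sqrt{\rho(\a,\s)}-\sqrt{\tau(\a,\s)}\Big)^2 .
$$
The information per copy for this pair is $H_\A(\rho,\tau)/(|\A|\,\|\rho-\tau\|_F^2)$.

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

\section{Stable identifiability of the model}

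Our main result is the following.

\begin{thm}\label{main}
For every $\kappa>0$ there are $\delta>0$ and $n_0$ such that, for each $n\geq n_0$, some design $\A$ of length
$$
|\A|\leq (3/2)^ne^{\kappa n}
$$
has the two properties below.
\begin{enumerate}
\item For every Hermitian $\Delta$ with at most $e^{\delta n}$ positive eigenvalues and every positive definite $\omega$,
\begin{equation}\label{fisher}
\sum_{\a\in\A}\sum_\s\frac{\Delta(\a,\s)^2}{\omega(\a,\s)}\geq\frac{8\,\|\Delta\|_F^2}{\Tr\,\omega}.
\end{equation}
\item For every state $\rho$ of rank at most $e^{\delta n}$ and every state $\tau$, of any rank,
\begin{equation}\label{hell}
H_\A(\rho,\tau)\geq\|\rho-\tau\|_F^2 .
\end{equation}
\end{enumerate}
\end{thm}

Given any sequence of ranks $d_n=e^{o(n)}$, we may let $\kappa$ tend to zero slowly, and we obtain designs of length $(3/2)^{n+o(n)}$. The proof of (\ref{hell}) uses only that $\rho-\tau$ has at most $e^{\delta n}$ positive eigenvalues. It therefore also covers two states of rank at most $e^{\delta n}$ mixed with unknown amounts of white noise.

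The converse uses GHZ states and is elementary.

\begin{prop}\label{lower}
For every design $\A$ there are orthonormal product vectors $u,v$ such that the states
$$
\rho_\theta=\tfrac12(uu^\dagger+vv^\dagger)+\tfrac\theta2(uv^\dagger+vu^\dagger),\qquad 0\leq\theta\leq1,
$$
satisfy $H_\A(\rho_\theta,\rho_0)\leq(2/3)^n|\A|\,\|\rho_\theta-\rho_0\|_F^2$. If $\A$ has fewer than $(3/2)^n$ distinct settings, then $u,v$ can be chosen so that the pure state $\rho_1$ and the rank-two state $\rho_0$ give identically distributed data.
\end{prop}

So both exponents in Theorem~\ref{main} are sharp. In particular, the worst-case Fisher information at fixed rank is not bounded below by a constant, as was conjectured in \cite{AKG} from simulations with random states.

\bigskip

The design is built in stages. A stage measures a small set $A$ of qubits along one common axis and leaves the others for later. Let $\Delta$ be the matrix to be detected. We find a block of qubits on which, after conditioning on a few outcomes, the row and column distributions of $\Delta$ are nearly product measures. The block belongs to a fixed family of negligible exponential size. An inequality for a single qubit then shows that, along one of the three axes, the two product measures have mean squared overlap at least $2/3$ per site. Product measures have few parameters, so one list of about $(3/2)^{|A|}$ sets $A$ serves all of them. Measuring qubits does not increase the number of positive eigenvalues of $\Delta$, and the argument can be repeated on the qubits that remain.

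\section{Estimation procedures and error bounds}

In the first two subsections, $\A$ and $\delta$ are those of Theorem~\ref{main}.

\subsection{Linear estimators}

Linear inversion is not available for a reduced design. By duality, (\ref{fisher}) provides a substitute whose bias has a known sign.

\begin{prop}\label{linear}
Let $\Pi$ be an orthogonal projector of rank at most $e^{\delta n}$, and let $G=\Pi G\Pi$ be Hermitian with $\|G\|_F\leq1$. There are real numbers $y(\a,\s)$ such that
$$
\sum_{\a\in\A}\sum_\s y(\a,\s)^2P^\a_\s\leq I,\qquad \sum_{\a\in\A}\sum_\s y(\a,\s)P^\a_\s=G-D,
$$
where $D\geq0$, $D\Pi=0$ and $\|D\|\leq|\A|^{1/2}$.
\end{prop}

Put $\hat Y_G=m^{-1}\sum_{\a,i}y(\a,\s^{\a,i})$. Under every state $\rho$, this statistic has variance at most $1/m$ and mean at most $\Tr(G\rho)$. It is unbiased when $\rho$ is supported in the range of $\Pi$.

\begin{cor}\label{certify}
Let $\rho_*$ be a state of rank $d\leq e^{\delta n}$, with support projector $\Pi$, and let $\gamma>0$. There is a test of $\rho=\rho_*$ against all states with $\|\Pi(\rho-\rho_*)\Pi\|_F\geq\gamma$ whose error probabilities are at most $8d^2/(m\gamma^2)$.
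\end{cor}

The distance used here vanishes only at $\rho=\rho_*$. For a pure target it is the infidelity $1-\Tr(\rho_*\rho)$. When $d=e^{o(n)}$, the test needs $(3/2)^{n+o(n)}/\gamma^2$ copies, and its settings do not depend on the target.

This is optimal. The squared total variation distance between two laws of the data is at most $2mH_\A$. By Proposition~\ref{lower}, every design therefore has a rank-two target which requires $N\geq(3/2)^n/(8\gamma^2)$, for error probabilities $1/4$ and any $\gamma\leq1/\sqrt2$.

\subsection{Rank penalized estimator}

We keep the rank penalty of \cite{ABHMM} and apply it to the likelihood, as in \cite{GKD}. For $\nu>0$ let
\begin{equation}\label{pen}
\hat\rho_\nu\in\arg\min_\tau\Big[-\frac1{2m}\sum_{\a\in\A}\sum_{i=1}^m\log\tau(\a,\s^{\a,i})+\nu\cdot{\rm rank}(\tau)\Big],
\end{equation}
where $\tau$ ranges over all states. For $\varepsilon\in(0,1)$ define the noise level
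$$
\Lambda=\frac{2^{n+1}\log(10\cdot2^{n/2}N)+\log(1/\varepsilon)}{m}.
$$

\begin{thm}\label{risk}
If $\rho$ has rank $d\leq e^{\delta n}$ and $\nu\geq\Lambda$, then with probability at least $1-\varepsilon$,
$$
\|\hat\rho_\nu-\rho\|_F^2\leq\nu d .
$$
\end{thm}

The choice $\nu=\Lambda$ does not use $d$. Since $1/m=|\A|/N$, the bound is then of order $d\,3^ne^{\kappa n}\log(N/\varepsilon)/N$. A larger penalty also selects the rank.

\begin{cor}\label{rank}
In the setting of Theorem~\ref{risk}, let $\lambda_d$ be the smallest nonzero eigenvalue of $\rho$. If $(d+1)\Lambda<\nu<\lambda_d^2/2$, then ${\rm rank}(\hat\rho_\nu)=d$ with probability at least $1-\varepsilon$.
\end{cor}

For instance, take $\varepsilon=1/m$ and $\nu=(r+2)\Lambda$, where $r$ is any known upper bound on $d$. Then $\nu\to0$ as $m\to\infty$, and the selected rank is consistent.

\subsection{Pure states}

Inequality (\ref{fisher}) describes the least informative direction. At a pure state most directions are much easier. We exploit this with the recursion over prefixes of \cite{GGHSS}, using Proposition~\ref{linear} at each step. Here the settings receive unequal numbers of copies.

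\begin{thm}\label{pure}
For every $\kappa\in(0,1/10]$ there is a constant $C$ with the following property. For each $n$ there are at most $C(3/2)^ne^{\kappa n}$ settings, a non-adaptive allocation of the $N$ copies among them, and an estimator $\hat\rho$, such that every pure state $\rho$ satisfies
$$
\limsup_{N\to\infty}N\,\E\|\hat\rho-\rho\|_F^2\leq C\,2^n .
$$
\end{thm}

The order $2^n/N$ is that of the optimal collective measurement \cite{Hay}. We do not claim that the convergence is uniform in $\rho$.

\section{Conclusions}

For states of rank $e^{o(n)}$, the constant $3/2$ governs both the number of Pauli settings that are needed and the worst-case information that a copy provides. One fixed design attains the two exponents together. Its data suffice to certify any such state, to estimate it and to select its rank.

The results have several limits. The proof gives a very large $n_0$ and a very small $\delta$, so it does not prescribe a design for present experiments. The guarantees assume exact low rank, and we prove no bound of the same strength for a state with an arbitrary small spectral tail. The program (\ref{pen}) is not convex, and we do not claim that the rate in Theorem~\ref{risk} is minimax. We also leave open the case of exponentially large ranks, and whether independent uniform settings satisfy Theorem~\ref{main}.

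\section{Appendix}

The proof of Theorem~\ref{main} rests on four lemmas.

Call a function $f$ on the subsets of $[n]$ {\it admissible} if it is nondecreasing and submodular, with $f(\emptyset)=0$ and $f(\{i\})\leq1$. Put $f(S|R)=f(S\cup R)-f(R)$. This quantity is nonincreasing in $R$ and subadditive in $S$. We use the following fact. Let $Z$ be the union of $g$ members of a finite family of sets, drawn uniformly without replacement, and let $\lambda$ be an independent uniform member. Then
\begin{equation}\label{exch}
\E f(\lambda|Z)\leq\E f(Z)/g .
\end{equation}
Indeed, the expected increments of $f$ along a random ordering of the family are nonincreasing. The right side is the mean of the first $g$ of them, and the left side is at most the next one.

\begin{lem}\label{blocks}
For every $\gamma\in(0,1)$ there is $\delta_1>0$ such that the following holds for all large $n$. There is a family $\mathcal F$ of at most $e^{\gamma\delta_1n}$ subsets of $[n]$, each of size at least $\delta_1n$, such that for every admissible $f$ some $B\in\mathcal F$ satisfies
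$$
\E\sum_{i\in B}f(i|R)\leq f(B)+\gamma|B|,
$$
where $R$ is a uniform subset of $B$ of size $\lceil\gamma|B|\rceil$.
\end{lem}

{\bf Proof of Lemma~\ref{blocks}}
Put $q=\lceil8/\gamma^2\rceil$, $h=q^3$, $\delta_1=(2q^4)^{-q}$ and $L=\lceil2q/(\gamma\delta_1)\rceil$. Cut every set $B\subset[n]$, in a fixed way, into copies of the grid $[L]^h$ and a remainder of fewer than $L^h$ sites. In each of the $h$ directions, the grids split into $n_B$ lines of $L$ sites. A {\it child} of $B$ is a union of $\lceil n_B/q^4\rceil$ lines of one direction. There are at most $h2^{n/L}$ children. If $|B|\geq L^h$, each has size at least $|B|/(2q^4)$.

Let $\mathcal F$ consist of $[n]$ and its descendants through $q$ generations. For large $n$ its members have size at least $\delta_1n$, and $|\mathcal F|\leq(q+1)(h2^{n/L})^q\leq e^{\gamma\delta_1n}$.

Fix $f$. The rate $f(B)/|B|$ lies in $[0,1]$, so it cannot increase by more than $1/q$ in each of $q$ successive generations. Hence some $B\in\mathcal F$ has no child of rate above $f(B)/|B|+1/q$. Write $\ell=|B|$.

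We construct a small random set $Z$ that nearly fills a line through most sites. The labelling below is the device used for hat guessing in \cite{LS}. Mark each pair $(j,l)\in[h]\times[L]$ independently with probability $1/q$, and take $w$ uniform modulo $q$. A site with grid coordinates $(i_1,\dots,i_h)$ receives the label
$$
w+\sum_{j:\,(j,i_j)\ {\rm marked}}j\pmod q .
$$
Let $Z_0$ be the set of sites with label $0$. For $j\in[h]$, let $Z_j$ be an independent uniform child of direction $j$. Put $Z=Z_0\cup\dots\cup Z_h$. For large $n$,
\begin{equation}\label{sizeZ}
\E|Z|\leq\ell/q+h(\ell/q^4+L)\leq3\ell/q .
\end{equation}

For a line $\lambda$ of direction $j$, let $U_\lambda$ be the set of its sites whose $j$th coordinate is unmarked. Call $j$ {\it good} for a site $i$ if $(j,i_j)$ is marked and $j$ is congruent to the label of $i$. In that case $U_\lambda\subset Z_0$, where $\lambda=\lambda(i,j)$ is the line of direction $j$ through $i$.

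The label of $i$ is uniform and independent of the marks, and each residue class contains $q^2$ directions. So there is no good direction with probability $(1-1/q)^{q^2}\leq1/q$. If there is one, choose one uniformly. By symmetry, each $j$ is chosen with probability at most $1/h$. The choice involves only $w$ and the marks of the coordinates of $i$, so it is independent of $U_{\lambda(i,j)}\setminus\{i\}$ and of $Z_j$. Therefore
$$
\E f(i|Z)\leq\frac1q+\frac1h\sum_{j=1}^h\E f\big(i\,\big|\,(U_{\lambda(i,j)}\setminus\{i\})\cup Z_j\big).
$$
Sum the $j$th term over the sites of a line $\lambda$ of direction $j$. By the chain rule and submodularity, the sites of $U_\lambda$ contribute at most $f(\lambda|Z_j)$. The other sites contribute at most $L/q$ in expectation. By (\ref{exch}) and the choice of $B$, the sum of $\E f(\lambda|Z_j)$ over these lines is at most $f(B)+\ell/q$. Including the remainder, we get for large $n$
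\begin{equation}\label{condZ}
\E\sum_{i\in B}f(i|Z)\leq f(B)+4\ell/q .
\end{equation}

Finally, take $R$ independent of $Z$. We have $f(R)\leq|Z|+\sum_{i\in R}f(i|Z)$. Applying (\ref{exch}) to single sites, and then (\ref{sizeZ}) and (\ref{condZ}), gives
$$
\E\sum_{i\in B}f(i|R)\leq\frac{\ell}{|R|}\,\E f(R)\leq\frac{3\ell}{q\gamma}+f(B)+\frac{4\ell}q\leq f(B)+\gamma\ell .
$$
\hfill$\Box$

\bigskip

The second lemma is an operator covering argument in the spirit of \cite{AW}. Let $K$ be a real matrix with rows and columns indexed by $\{-1,1\}^\ell$. For $A\subset[\ell]$ and $s\in\{-1,1\}^A$, let $K_s$ be the submatrix whose row and column indices both equal $s$ on $A$. Put $\Sigma_A(K)=\sum_s\|K_s\|_F$.

\begin{lem}\label{cover}
For every $\eta\in(0,1)$ there is $c\in(0,1)$ such that the following holds for all large $\ell$. There is a list $\mathcal C$ of subsets of $[\ell]$, each of size at least $c\ell$, with
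$$
\sum_{A\in\mathcal C}\big(\tfrac32e^\eta\big)^{-|A|}\leq e^{-c\ell},
$$
which has the following property. Let $\phi=\bigotimes_i\phi_i$ and $\phi'=\bigotimes_i\phi_i'$, where $\phi_i,\phi_i'\in\mathbb R^2$ are unit vectors with nonnegative entries and $\ell^{-1}\sum_i\langle\phi_i,\phi_i'\rangle^2\geq2/3-c$. Then every $K$ satisfies
\begin{equation}\label{covering}
\phi^TK\phi'\leq\Big(\sum_{A\in\mathcal C}\Sigma_A(K)^2\Big)^{1/2}+e^{-c\ell}\|K\|_1 .
\end{equation}
\end{lem}

{\bf Proof of Lemma~\ref{cover}}
Put $\alpha=\eta/100$, $k=\alpha\ell$, $b_0=\frac23e^{-\alpha}$ and $c=\alpha^3/5$. Let $A$ contain each site independently with probability $\alpha$. Call $A$ {\it regular} if $\big||A|-k\big|\leq\alpha k$. Define
$$
V=e^{9\alpha k}b_0^{-(1+\alpha)k}\leq(3/2)^ke^{11\alpha k},\qquad M=\lceil Ve^{3\alpha k}\rceil .
$$
Draw $M$ independent copies of $A$, and let $\mathcal C$ list the regular ones. They have size at least $c\ell$, and
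$$
M\big(\tfrac32e^\eta\big)^{-(1-\alpha)k}\leq2e^{16\alpha k-\eta k}\leq e^{-c\ell}.
$$

{\it An unbiased representation.} Fix $\phi,\phi'$. Put $\beta_i=\langle\phi_i,\phi_i'\rangle$ and $b=\ell^{-1}\sum_i\beta_i^2$, and assume $b\geq b_0$. The weights $d_i=\beta_i/b$ satisfy $d_i\leq1/b_0\leq1.52$, $\sum_id_i\beta_i=\ell$ and $\sum_id_i^2=\ell/b$. Define
$$
W_i=\frac{\phi_i\phi_i'^T-\alpha d_iI}{1-\alpha},\qquad
Y_A=\bigotimes_{i\in A}(d_iI)\otimes\bigotimes_{i\notin A}W_i,\qquad
y_A=\prod_{i\in A}d_i\prod_{i\notin A}\|W_i\|_F .
$$
Then $\E Y_A=\phi\phi'^T$ and $\|Y_A\|\leq y_A$. The Cauchy--Schwarz inequality on each block $K_s$ gives
\begin{equation}\label{pairing}
|\Tr(Y_A^TK)|\leq y_A\,\Sigma_A(K).
\end{equation}

{\it Second moment.} We have
$$
\|W_i\|_F^2=\frac{1-2\alpha d_i\beta_i+2\alpha^2d_i^2}{(1-\alpha)^2}\leq\exp\big(2\alpha(1-d_i\beta_i)+7\alpha^2\big).
$$
For regular $A$, $\sum_{i\notin A}(1-d_i\beta_i)=\sum_{i\in A}(d_i\beta_i-1)\leq k$, so $y_A^2\leq e^{9\alpha k}\prod_{i\in A}d_i^2$. Given $|A|=j$, the last product has mean at most $b^{-j}$, by Maclaurin's inequality. Hence
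\begin{equation}\label{moments}
y_A\leq V\ \text{ for regular }A,\qquad\E\big[y_A^2;\,A\text{ regular}\big]\leq V .
\end{equation}

{\it Irregular sets.} Consider the matrix polynomial
$$
G(z)=\E\big[z^{|A|}Y_A\big]=\bigotimes_i\big(\phi_i\phi_i'^T+\alpha(z-1)d_iI\big).
$$
Bounding each factor by its Frobenius norm gives
$$
\|G(z)\|\leq\exp\big(k\,{\rm Re}(z-1)+2\alpha k|z-1|^2\big).
$$
On the circle $|z|=e^u$, the exponent increases with ${\rm Re}\,z$. For $u=\pm\alpha/2$ it is therefore at most $k(u+u^2)$. By Cauchy's estimate, the coefficient of $z^j$ has norm at most $\exp((k-j)u+ku^2)$. If $|j-k|>\alpha k$, one of the two signs makes this at most $e^{-\alpha^2k/4}$. Thus
$$
\big\|\E[Y_A;\,A\text{ regular}]-\phi\phi'^T\big\|\leq(\ell+1)e^{-\alpha^3\ell/4}.
$$

{\it Concentration.} We use the matrix Bernstein inequality \cite[Theorem 1.6]{Tropp}. Let $X_1,\dots,X_M$ be independent centered $D\times D$ matrices with $\|X_j\|\leq L$, such that $\sum_j\E X_jX_j^T$ and $\sum_j\E X_j^TX_j$ have norm at most $v$. Then
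$$
\mathbb P\Big(\Big\|\sum_jX_j\Big\|\geq t\Big)\leq2D\exp\Big(\frac{-t^2/2}{v+Lt/3}\Big).
$$
Put $\bar Y=M^{-1}\sum_{A\in\mathcal C}Y_A$. By (\ref{moments}) we may take $L=2V$, $v=MV$ and $t=Me^{-\alpha k}$, which gives
$$
\mathbb P\big(\|\bar Y-\E\bar Y\|\geq e^{-\alpha k}\big)\leq2^{\ell+1}\exp(-0.3\,e^{\alpha k}).
$$
The bound $e^x\leq1+2x$ on $[0,1]$, applied to $y_A^2/V^2$, and Markov's inequality also give
$$
\mathbb P\Big(\sum_{A\in\mathcal C}y_A^2>M^2\Big)\leq\exp(2M/V-M^2/V^2).
$$

Both probabilities are doubly exponentially small in $\ell$. Restrict each $\phi_i$ and $\phi_i'$ to $2^\ell+1$ equally spaced points of the quarter circle. This leaves $e^{O(\ell^2)}$ pairs, so some list $\mathcal C$ avoids both events for all these pairs with $b\geq b_0$.

Rounding an arbitrary pair to this net changes $b$ by at most $4\cdot2^{-\ell}$. It changes $\phi\phi'^T$ by at most $2\ell2^{-\ell}$ in operator norm. For large $\ell$, a pair as in the statement thus has a rounded pair with $b\geq b_0$, whose matrix $\bar Y$ satisfies $\|\bar Y-\phi\phi'^T\|\leq e^{-c\ell}$. Inequality (\ref{covering}) now follows from (\ref{pairing}), the bound $\sum_{\mathcal C}y_A^2\leq M^2$ and Cauchy--Schwarz.
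\hfill$\Box$

\bigskip

The constant $2/3$ comes from a single qubit.

\begin{lem}\label{qubit}
For two states $\tau,\tau'$ of one qubit, put $\beta_t=\sum_{s=\pm1}\sqrt{\tau(t,s)\tau'(t,s)}$. Then $\beta_x^2+\beta_y^2+\beta_z^2\geq2$.
\end{lem}

{\bf Proof of Lemma~\ref{qubit}}
Let $p,q$ be the Bloch vectors. Then
$$
2\sum_t\beta_t^2=3+p\cdot q+S,\qquad S=\sum_t\sqrt{(1-p_t^2)(1-q_t^2)} .
$$
Choose unit vectors $\hat p,\hat q$ collinear with $p,q$ such that $\hat p\cdot\hat q\geq|p\cdot q|$. Let $Q,Q'$ project on the planes orthogonal to $\hat p,\hat q$. Let $O$ be the rotation of smallest angle that takes $\hat p$ to $\hat q$, so that $\Tr\,O=1+2\hat p\cdot\hat q$. With $e_x,e_y,e_z$ the standard basis,
$$
S\geq\sum_t|Q'e_t|\,|Qe_t|\geq\sum_t\langle Q'e_t,OQe_t\rangle=\Tr(OQ)=1+\hat p\cdot\hat q .
$$
Hence $p\cdot q+S\geq1$.
\hfill$\Box$

\bigskip

We can now describe one stage of the design. For an axis $t$, a set $A\subset[n]$ and $s\in\{-1,1\}^A$, let $\Delta_{t,A,s}=\langle s|\Delta|s\rangle$, where $|s\rangle$ is the product of the corresponding eigenvectors of $\sigma_t$. This is a matrix on the qubits outside $A$. Put $\Sigma_{t,A}(\Delta)=\sum_s\|\Delta_{t,A,s}\|_F$.

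\begin{lem}\label{stage}
For every $\eta\in(0,1)$ there is $\delta_2>0$ such that the following holds for all large $n$. There is a list $\mathcal M_n$ of pairs $(t,A)$, with $A\neq\emptyset$, such that
$$
\sum_{(t,A)\in\mathcal M_n}\big(\tfrac32e^\eta\big)^{-|A|}\leq1
\qquad\text{and}\qquad
\sum_{(t,A)\in\mathcal M_n}e^{\eta|A|}\,\Sigma_{t,A}(\Delta)^2\geq\|\Delta\|_F^2
$$
for every Hermitian $\Delta$ with $\|\Delta\|_1\leq e^{\delta_2n}\|\Delta\|_F$.
\end{lem}

{\bf Proof of Lemma~\ref{stage}}
Take $c$ from Lemma~\ref{cover} and put $\gamma=\eta c/128$. Take $\delta_1$ and $\mathcal F$ from Lemma~\ref{blocks}, and put $\delta_2=\gamma\delta_1$. For $B\in\mathcal F$, let $\mathcal C_B$ be the list of Lemma~\ref{cover} on the set $B$. Let $\mathcal M_n$ list the pairs $(t,A)$ with $t\in\{x,y,z\}$, $B\in\mathcal F$ and $A\in\mathcal C_B$. The first sum is at most $3e^{(\gamma-c)\delta_1n}\leq1$. For the second, assume $\|\Delta\|_F=1$.

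{\it Choice of the block.} Let $S_t(T)$ be the Shannon entropy of the outcomes on $T\subset[n]$ when the state $\Delta^2$ is measured along the axis $t$. The function $f=(S_x+S_y+S_z)/3$ is admissible. Let $B$ be given by Lemma~\ref{blocks}, and put $\ell=|B|$. Averaging over three disjoint random subsets of size $\lceil\gamma\ell\rceil$ shows that there are disjoint $R_x,R_y,R_z\subset B$ with
\begin{equation}\label{pins}
\sum_t\Big(\sum_{i\in B}S_t(i|R_t)-S_t(B)\Big)\leq3\gamma\ell .
\end{equation}
Their union $R$ has size at most $4\gamma\ell$. Put $B'=B\setminus R$.

{\it Conditioning.} Let $|\zeta\rangle$ run over the product basis on $R$ that uses the axis $x$ on $R_x$, $y$ on $R_y$ and $z$ on $R_z$. For a given axis $t$, let $\Pi_s$ project on the outcome $s\in\{-1,1\}^{B'}$ along $t$. Consider the probability distribution
$$
\mathbb P_t(\zeta,s,\zeta',s')=\big\|\Pi_s\langle\zeta|\Delta|\zeta'\rangle\Pi_{s'}\big\|_F^2 .
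$$
The law of $(\zeta,\zeta')$ does not depend on $t$. Each of $(\zeta,s)$ and $(\zeta',s')$ is distributed as a measurement of $\Delta^2$. Conditionally on $(\zeta,\zeta')$, the entropy of $s_i$ is therefore at most $S_t(i|R_t)$. That of $s$ is at least
$$
S_t(B')-2|R|\log2\geq S_t(B)-3|R|\log2 .
$$
The same bounds hold for $s'$.

The total correlation of a law is the sum of its one-site entropies minus its entropy. It equals the Kullback--Leibler divergence from the product of the one-site marginals. Let $\Xi(\zeta,\zeta')$ be the sum, over the three axes, of the total correlations of $s$ and of $s'$ given $(\zeta,\zeta')$. By (\ref{pins}),
$$
\E\,\Xi\leq6\gamma\ell+18|R|\log2\leq56\gamma\ell .
$$
By Markov's inequality, some pair $(\zeta,\zeta')$ has $\Xi\leq112\gamma\ell$ and probability $w^2\geq4^{-|R|}/2\geq e^{-6\gamma\ell}$. Fix this pair and put $\Gamma=\langle\zeta|\Delta|\zeta'\rangle/w$. Then
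$$
\|\Gamma\|_F=1,\qquad\|\Gamma\|_1\leq e^{\delta_2n}/w\leq e^{4\gamma\ell}.
$$

{\it Choice of the axis.} For every axis, the conditional laws of $s$ and $s'$ are measurements of the same two states $\Gamma\Gamma^\dagger$ and $\Gamma^\dagger\Gamma$. Apply Lemma~\ref{qubit} to their one-qubit marginals and sum over $B'$. This gives an axis $t$ for which the conditional laws $\pi_i$ of $s_i$ and $\pi_i'$ of $s_i'$ satisfy
\begin{equation}\label{overlap}
\sum_{i\in B'}\big\langle\sqrt{\pi_i},\sqrt{\pi_i'}\big\rangle^2\geq\tfrac23|B'|\geq(\tfrac23-c)\ell .
\end{equation}
Fix this axis. Write $\pi,\pi'$ for the two product measures, and $J(s,s')=\|\Pi_s\Gamma\Pi_{s'}\|_F^2$ for the conditional law of $(s,s')$.

{\it A matrix of small trace norm.} Factor $\Gamma=UU'^\dagger$ with $\|U\|_F^2=\|U'\|_F^2=\|\Gamma\|_1$. Put
$$
F_s=U^\dagger\Pi_sU,\qquad F'_{s}=U'^\dagger\Pi_{s}U',\qquad\mu(s)=\Tr F_s,\qquad\mu'(s)=\Tr F_s' .
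$$
Both $\mu$ and $\mu'$ have total mass $\|\Gamma\|_1$, and $J(s,s')=\Tr(F_sF'_{s'})\leq\mu(s)\mu'(s')$. Define, with $0/0=0$,
$$
K_0(s,s')=\frac{J(s,s')}{\sqrt{\mu(s)\mu'(s')}} .
$$
Then $K_0(s,s')^2\leq J(s,s')$. The entries of $K_0$ are the inner products of $F_s/\sqrt{\mu(s)}$ and $F'_{s'}/\sqrt{\mu'(s')}$, whose squared Frobenius norms are at most $\mu(s)$ and $\mu'(s')$. Hence $\|K_0\|_1\leq\|\Gamma\|_1\leq e^{4\gamma\ell}$.

Let $J_1$ be the first marginal of $J$. Then
$$
\E_J\log\frac{\pi(s)}{\mu(s)}=-{\rm KL}(J_1\|\pi)+{\rm KL}\Big(J_1\,\Big\|\,\frac{\mu}{\|\Gamma\|_1}\Big)-\log\|\Gamma\|_1\geq-{\rm KL}(J_1\|\pi)-4\gamma\ell ,
$$
and the same holds for the second marginal. The two divergences from $\pi$ and $\pi'$ sum to at most $\Xi$. By Jensen's inequality,
\begin{equation}\label{signal}
\sum_{s,s'}\sqrt{\pi(s)\pi'(s')}\,K_0(s,s')=\E_J\sqrt{\frac{\pi(s)\pi'(s')}{\mu(s)\mu'(s')}}\geq e^{-60\gamma\ell}.
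\end{equation}

{\it Conclusion.} For $i\in B'$ put $\phi_i=\sqrt{\pi_i}$ and $\phi_i'=\sqrt{\pi_i'}$. For $i\in R$ put $\phi_i=(1,0)^T$ and $\phi_i'=(0,1)^T$. Let $K=K_0\otimes\bigotimes_{i\in R}\phi_i\phi_i'^T$. If $A$ meets $R$, then $\Sigma_A(K)=0$. Otherwise the entrywise bound $K_0^2\leq J$ gives $\Sigma_A(K)\leq\Sigma_{t,A}(\Delta)/w$. By (\ref{overlap}), Lemma~\ref{cover} applies, and with (\ref{signal}) it yields
$$
\Big(\sum_{A\in\mathcal C_B}\Sigma_{t,A}(\Delta)^2\Big)^{1/2}\geq w\big(e^{-60\gamma\ell}-e^{-c\ell+4\gamma\ell}\big)\geq e^{-64\gamma\ell}
$$
for large $n$. Every $A\in\mathcal C_B$ has $\eta|A|\geq\eta c\ell=128\gamma\ell$, which proves the second inequality.
\hfill$\Box$

\bigskip

{\bf Proof of Theorem~\ref{main}}
Put $\eta=\min(\kappa,1)/4$, take $\delta_2$ from Lemma~\ref{stage}, and set $\delta=\eta\delta_2$, $r=e^{\delta n}$ and $n_1=\lceil\eta n\rceil$. For large $n$, Lemma~\ref{stage} applies to $j$ qubits for all $j>n_1$, and $3\sqrt r\leq e^{\delta_2j}$ for these $j$.

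We define designs $\mathcal B_j$ on $j\leq n$ qubits. For $j\leq n_1$, take all $3^j$ settings. For $j>n_1$, take each $(t,A)\in\mathcal M_j$, measure the qubits of $A$ along $t$, and measure the others in each entry of $\mathcal B_{j-|A|}$. The first inequality of Lemma~\ref{stage} gives by induction
$$
|\mathcal B_j|\leq2^{n_1}\big(\tfrac32e^\eta\big)^j .
$$
We claim that every Hermitian $\Delta$ on $j$ qubits with at most $r$ positive eigenvalues, and every $\omega>0$, satisfy
\begin{equation}\label{induction}
I_j(\Delta,\omega):=\sum_{\a\in\mathcal B_j}\sum_\s\frac{\Delta(\a,\s)^2}{\omega(\a,\s)}\geq e^{-\eta j}\,\frac{\|\Delta\|_F^2}{\Tr\,\omega}.
\end{equation}

Let $j\leq n_1$. Every product of Pauli matrices is diagonal in some setting, so $\sum_{\a,\s}\Delta(\a,\s)^2\geq\|\Delta\|_F^2$; see also \cite[Proposition 2]{ABHMM}. Since $\omega(\a,\s)\leq\Tr\,\omega$, the claim holds.

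Let $j>n_1$, and suppose first that $\|\Delta\|_1>3\sqrt r\|\Delta\|_F$. The positive part of $\Delta$ has trace at most $\sqrt r\|\Delta\|_F$, so $|\Tr\Delta|\geq\|\Delta\|_F$. By Cauchy--Schwarz, any single setting contributes at least $(\Tr\Delta)^2/\Tr\,\omega$, which is enough.

Otherwise Lemma~\ref{stage} applies to $\Delta$. Each $\Delta_{t,A,s}$ is a compression of $\Delta$, so it has at most $r$ positive eigenvalues. Also $\sum_s\Tr\,\omega_{t,A,s}=\Tr\,\omega$. The induction hypothesis and Cauchy--Schwarz give
\begin{align*}
I_j(\Delta,\omega)&=\sum_{(t,A)\in\mathcal M_j}\sum_sI_{j-|A|}(\Delta_{t,A,s},\omega_{t,A,s})\\
&\geq e^{-\eta j}\sum_{(t,A)\in\mathcal M_j}e^{\eta|A|}\sum_s\frac{\|\Delta_{t,A,s}\|_F^2}{\Tr\,\omega_{t,A,s}}
\geq\frac{e^{-\eta j}}{\Tr\,\omega}\sum_{(t,A)\in\mathcal M_j}e^{\eta|A|}\,\Sigma_{t,A}(\Delta)^2 .
\end{align*}
The second inequality of Lemma~\ref{stage} now proves (\ref{induction}).

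Let $\A$ repeat $\mathcal B_n$ exactly $\lceil8e^{\eta n}\rceil$ times. It satisfies (\ref{fisher}), and $|\A|\leq(3/2)^ne^{3\eta n}$ for large $n$.

If $\rho$ has rank at most $r$, then $\rho-\tau$ has at most $r$ positive eigenvalues. Apply (\ref{fisher}) with $\omega=\rho+\tau+\xi I$ and let $\xi\downarrow0$. The inequality $(p-q)^2\leq2(p+q)(\sqrt p-\sqrt q)^2$ then gives (\ref{hell}).
\hfill$\Box$

\bigskip

{\bf Proof of Proposition~\ref{lower}}
For a setting $\b$, let $u$ and $v$ be its eigenvectors with all signs $+1$ and all signs $-1$. If $a_i=b_i$ for some $i$, then $u^\dagger P^\a_\s v=0$ for all $\s$, and the law of the outcome does not depend on $\theta$. A uniform $\b$ differs from a given $\a$ in every coordinate with probability $(2/3)^n$. So, for some $\b$, at most $(2/3)^n|\A|$ entries depend on $\theta$.

For each of these entries, $|\rho_\theta(\a,\s)-\rho_0(\a,\s)|\leq\theta\rho_0(\a,\s)$. Its squared Hellinger distance is thus at most $\theta^2/2=\|\rho_\theta-\rho_0\|_F^2$. For the last assertion, average over the distinct settings only. The expected number that depend on $\theta$ is then less than one.
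\hfill$\Box$

\bigskip

{\bf Proof of Proposition~\ref{linear}}
Let $\mathcal Y$ be the compact convex set of arrays $y$ with $\sum y(\a,\s)^2P^\a_\s\leq I$, and write $Y=\sum y(\a,\s)P^\a_\s$. Let $\mathcal K$ be the convex cone of Hermitian $\Delta$ with $(I-\Pi)\Delta(I-\Pi)\leq0$. Its elements have at most ${\rm rank}(\Pi)$ positive eigenvalues. The point $y=0$ is strictly feasible, so Lagrange duality and (\ref{fisher}) give, for $\Delta\in\mathcal K$,
$$
\max_{y\in\mathcal Y}\Tr(Y\Delta)=\inf_{\omega>0}\Big[\Tr\,\omega+\frac14\sum_{\a,\s}\frac{\Delta(\a,\s)^2}{\omega(\a,\s)}\Big]\geq\|\Delta\|_F\geq\Tr(G\Delta).
$$
Apply the minimax theorem on $\mathcal Y$ and the unit ball of $\mathcal K$. It gives one $y\in\mathcal Y$ such that $D=G-Y$ satisfies $\Tr(D\Delta)\leq0$ on all of $\mathcal K$.

The cone contains the linear space on which $(I-\Pi)\Delta(I-\Pi)=0$, and this forces $D\Pi=0$. It also contains every $\Delta\leq0$, and this forces $D\geq0$. Finally, $\|D\|\leq\|Y\|\leq|\A|^{1/2}$ by Cauchy--Schwarz.
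\hfill$\Box$

\bigskip

{\bf Proof of Corollary~\ref{certify}}
Let $G$ run over an orthonormal basis of the Hermitian matrices on the range of $\Pi$, and over the negatives of its elements. Put
$$
Z^2=\sum_G\big(\Tr(G\rho_*)-\hat Y_G\big)_+^2,\qquad\xi^2=\sum_G\big(\hat Y_G-\E\hat Y_G\big)^2 .
$$
Under every state, $\E\xi^2\leq2d^2/m$. If $\rho=\rho_*$, then $Z\leq\xi$. In general $\E\hat Y_G\leq\Tr(G\rho)$, so $Z\geq\|\Pi(\rho-\rho_*)\Pi\|_F-\xi$. Reject when $Z\geq\gamma/2$. An error requires $\xi\geq\gamma/2$, and Markov's inequality concludes.
\hfill$\Box$

\bigskip

{\bf Proof of Theorem~\ref{risk}}
We use the standard bound for penalized likelihoods \cite{BC}. A state of rank $k$ is $\tau=LL^\dagger$, with $L$ on the unit sphere of $\mathbb C^{2^n\times k}$. The function $\sqrt{\tau(\a,\s)}=\|P^\a_\s L\|_F$ is $1$-Lipschitz in $L$. Put $\xi=2^{-n/2-1}/N$, and take a $\xi$-net of this sphere with at most $(3/\xi)^{k2^{n+1}}$ points.

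For a net point $L_0$, put $g(\a,\s)=\|P^\a_\s L_0\|_F+\xi$. If $L$ is within $\xi$ of $L_0$, then $\sqrt{\tau(\a,\s)}\leq g(\a,\s)\leq\sqrt{\tau(\a,\s)}+2\xi$. Hence
$$
\E\prod_{\a,i}\frac{g(\a,\s^{\a,i})}{\sqrt{\rho(\a,\s^{\a,i})}}\leq\prod_\a\Big(\sum_\s\sqrt{\rho(\a,\s)\tau(\a,\s)}+\frac1N\Big)^m\leq e^{1-mH_\A(\rho,\tau)} .
$$
Apply Markov's inequality at every net point, with total failure probability $2^{-k}\varepsilon$ for rank $k$. With probability at least $1-\varepsilon$, every state $\tau$ then satisfies
$$
\frac1{2m}\sum_{\a,i}\log\frac{\tau(\a,\s^{\a,i})}{\rho(\a,\s^{\a,i})}\leq-H_\A(\rho,\tau)+\Lambda\cdot{\rm rank}(\tau).
$$
Let $\hat k$ be the rank of $\hat\rho_\nu$. Comparing $\hat\rho_\nu$ with $\rho$ in (\ref{pen}) and using (\ref{hell}), we obtain
\begin{equation}\label{basic}
\|\hat\rho_\nu-\rho\|_F^2\leq H_\A(\rho,\hat\rho_\nu)\leq\Lambda\hat k+\nu(d-\hat k).
\end{equation}
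The right side is at most $\nu d$ when $\nu\geq\Lambda$.
\hfill$\Box$

\bigskip

{\bf Proof of Corollary~\ref{rank}}
Work on the event where (\ref{basic}) holds. If $\hat k>d$, then $\hat k\leq(d+1)(\hat k-d)$, and the right side of (\ref{basic}) is negative, which is impossible. If $\hat k<d$, the right side is at most $2\nu(d-\hat k)$. The left side is at least $\lambda_d^2(d-\hat k)$ by the Eckart--Young theorem, which contradicts $2\nu<\lambda_d^2$.
\hfill$\Box$

\bigskip

{\bf Proof of Theorem~\ref{pure}}
For large $j$, let $\A_j$ be the design of Theorem~\ref{main} on $j$ qubits. For the finitely many other $j$, take eight copies of the complete design, which satisfies (\ref{fisher}) for all $\Delta$. Then Proposition~\ref{linear} holds for every $\A_j$ and every projector of rank two. Moreover
$$
|\A_j|\leq C_0\big(\tfrac32e^\kappa\big)^j\leq C_0(1.7)^j,
$$
where $C_0$ depends only on $\kappa$. At level $j=1,\dots,n$, measure the first $n-j$ qubits along $z$ and the others according to $\A_j$. Repeat each entry
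$$
m_j=\big\lfloor N(0.9)^j/(9|\A_j|)\big\rfloor
$$
times. This uses at most $N$ copies and at most $3C_0(\frac32e^\kappa)^n$ settings.

Write $\rho=\psi\psi^\dagger$. For a prefix $b\in\{-1,1\}^{n-j}$, let $\psi_b=\langle b|\psi\rangle$ and $p_b=|\psi_b|^2$. We construct unit vectors $\phi_b$ level by level, starting from $\phi_b=1$ at $j=0$. Their errors are $e_b=p_b-|\phi_b^\dagger\psi_b|^2$.

At level $j$, let $\Pi$ project on the span of $|{+1}\rangle\otimes\phi_{b,+1}$ and $|{-1}\rangle\otimes\phi_{b,-1}$. Put $\chi=\Pi\psi_b$ and
$$
f_b=p_b-|\chi|^2=e_{b,+1}+e_{b,-1}.
$$
Apply Proposition~\ref{linear} to an orthonormal basis $G_1,\dots,G_4$ of the Hermitian matrices on the range of $\Pi$. Compute $\hat Y_{G_i}$ from the data of level $j$, counting outcomes with another prefix as zero. Let $\phi_b$ be a top eigenvector of $\sum_i\hat Y_{G_i}G_i=\chi\chi^\dagger+E$ within the range of $\Pi$.

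If $p_b=0$, then $e_b=0$. Assume $p_b>0$, and let the constants in $O(\cdot)$ depend on $n$, $\kappa$ and $\psi$. Given the earlier levels, $E$ has mean $O(f_b)$, and its centered part $E_0$ satisfies
$$
\E\|E_0\|_F^2\leq4p_b/m_j,\qquad\E\|E_0\|_F^4=O(N^{-2}).
$$
The second bound holds because $|y|\leq1$.

If $\chi\neq0$, let $\vartheta$ be the angle between $\phi_b$ and $\chi$. The definition of $\phi_b$ gives $|\chi|^2\sin^2\vartheta\leq\sqrt2\,\|E\|_F\sin\vartheta$. Hence $e_b-f_b=|\chi|^2\sin^2\vartheta\leq4\|E\|_F^2/p_b$ when $f_b\leq p_b/2$. When $f_b>p_b/2$ we have $e_b\leq p_b\leq4f_b^2/p_b$. In both cases,
$$
e_b\leq f_b+8\|E_0\|_F^2/p_b+O(f_b^2).
$$
Since $f_b\leq1$, induction on $j$ shows first that $\E e_b^2=O(N^{-2})$, and then that $\E e_b\leq\E f_b+32/m_j+O(N^{-2})$.

Set $\hat\rho=\phi_\emptyset\phi_\emptyset^\dagger$, so that $\|\hat\rho-\rho\|_F^2=2e_\emptyset$. Summing over the $2^{n-j}$ prefixes of each level gives
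$$
\limsup_{N\to\infty}N\,\E\|\hat\rho-\rho\|_F^2\leq576\,C_0\,2^n\sum_{j\geq1}\Big(\frac{1.7}{1.8}\Big)^j .
$$
\hfill$\Box$

\end{document}
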